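\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Spectral-Gap Rigidity in Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bilevel methods for a Polyak-{\L}ojasiewicz (PL) lower level sometimes assume that the nonzero eigenvalues of the lower-level Hessian stay away from zero. We determine what this assumption and its robust version say about the problem. Suppose that every eigenvalue, at every point, has modulus at most $\nu$ or at least $\sigma$, and that $r$ eigenvalues are of the second kind. If $\nu=0$, the kernel of the Hessian depends on neither variable, and the problem is a nonconvex strongly-convex bilevel problem in disguise. If $\nu>0$, such a splitting survives on every ball with relative error $O(\sqrt{\nu/\sigma}\,\ln(r+2))$, whatever the ambient dimension. The square root and the logarithm are both sharp, even for smooth PL functions. The proof turns the gradient into a near-isometry by a Cayley transform. The same tool shows that, when the large eigenvalues lie in $[\sigma,L_g]$ with $L_g=O(\sigma)$, gradient descent with two step sizes solves a $\mu$-PL lower level with $\tilde O(1+\nu/\mu)$ gradients instead of $\tilde O(L_g/\mu)$. Earlier global results of this kind needed convexity and an essentially fixed splitting of the space. Ours needs neither.
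\end{abstract}

\section{Introduction}
Bilevel optimization nests one minimization inside another, and is a standard model for hyperparameter tuning and meta learning. We study the problem
\begin{align}
& \min_{x\in\R^d,\ y\in y^*(x)} \ f(x,y)+h(x), & \mbox{(Upper-Level)} \label{eq:1}\\
& \mbox{s.t. } \ y^*(x)=\arg\min_{y\in\R^p} g(x,y), & \mbox{(Lower-Level)} \nonumber
\end{align}
where $f$ and $g$ may be nonconvex and $h$ is proper, closed and convex. If $g(x,\cdot)$ is strongly convex, one obtains the hyper-gradient by inverting $\nabla^2_{yy}g$ \citep{ghadimi,ji}. If it only satisfies the PL condition \citep{karimi}, this matrix can be singular, and Hessian-based methods add a spectral assumption.

Two such assumptions are in use. MGBiO and AdaPAG \citep{huangM,huangA} ask for a nonsingular Hessian at the minimizers, and clip its spectrum elsewhere. GALET \citep{xiao} allows a singular Hessian, but asks that its nonzero singular values be at least some $\sigma>0$ everywhere. Huang \citep[Section 2.1]{huangA} argues that the second assumption either degenerates or amounts to strong convexity. Taken literally this goes too far: $\frac12\|Ay-x\|^2$ with a wide matrix $A$ satisfies the assumption and is not strongly convex. That example does, however, become strongly convex once a fixed subspace is discarded. Recent work still lists GALET among the methods that go beyond strong convexity \citep{dong}.

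Exact zeros are also fragile. Measured Hessians tend to have a bulk of small eigenvalues and a few outliers \citep{sagun}, and the outlier eigenspace is observed to move little during training \citep{gurari}. A spectrum with two bands can be exploited by mixing short and long steps \citep{oymak,kelner,goujaud}. Beyond quadratics, though, the global guarantees that we know assume that the two eigenspaces are fixed, exactly or up to a small cross term (Table~\ref{tab:1}). This leads to the following question.
\begin{center}
\begin{tcolorbox}
\textbf{What does a gap in the eigenvalues of the lower-level Hessian force on its eigenvectors, and can an algorithm profit from the gap alone?}
\end{tcolorbox}
\end{center}

\begin{table}[t]
\centering
\caption{Gradient \textbf{complexity} of minimizing a function with Hessian spectrum in $[-\nu,\nu]\cup[\sigma,L_g]$. Here $\chi=L_g/\sigma$, and $\mu$ is the PL or strong convexity (\textbf{SC}) constant. The method of \citep{goujaud} is analyzed globally for quadratics and locally otherwise.}
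\label{tab:1}
\resizebox{\textwidth}{!}{
\begin{tabular}{c|c|c|c|c}
\hline
\textbf{Algorithm} & \textbf{Reference} & \textbf{Class} & \textbf{Assumption on eigenvectors} & \textbf{Complexity}\\ \hline\hline
Gradient descent & \citep{karimi} & PL & none & $\tilde O(L_g/\mu)$\\ \hline
Cyclical steps & \citep{oymak} & SC & fixed splitting, small cross term & $\tilde O(\chi\nu/\mu)$\\ \hline
Accelerated Big-Step-Little-Step & \citep{kelner} & SC & fixed splitting & $\tilde O(\sqrt{\chi\nu/\mu})$\\ \hline
Algorithm~\ref{alg:1} & Ours & PL & none & $\tilde O(\chi+\chi^2\nu/\mu)$\\ \hline
\end{tabular}}
\end{table}

We answer both parts. Our contributions are as follows.
\begin{itemize}
\item[1)] Under the exact gap, the kernel of $\nabla^2_{yy}g(x,y)$ is one fixed subspace. Hence the class treated by GALET is the strongly convex class with a larger upper-level variable (Theorem~\ref{th:exact}).
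\item[2)] Our main result is that this rigidity is stable. With a bulk of width $\nu$ and $r$ outliers, one splitting serves an entire ball with relative error $O(\sqrt{\nu/\sigma}\ln(m+2))$, where $m=\min\{r,p-r\}$ (Theorem~\ref{th:stable}). Smooth PL functions attain this error up to an absolute constant (Theorem~\ref{th:sharp}).
\item[3)] The gap alone makes long gradient steps safe, with dimension-free constants (Theorem~\ref{th:long}). Inside AdaPAG they give a lower-level cost that depends only polylogarithmically on the distance between the bands (Theorem~\ref{th:bilevel}).
\end{itemize}

The geometric precedents of the first result are the cylinder theorems of Hartman and Nirenberg \citep{hn} and Sacksteder \citep{sack}. For one smooth function, the exact case can also be reached by their method of following the affine leaves of the kernel. When $\nu>0$ there is no kernel and there are no leaves. We use instead Minty's parametrization of the gradient graph \citep{minty}, and the theory of near-isometries begun by John \citep{john}. Kalton \citep{kalton} showed that a $(1+\delta)$-quasi-isometry of the unit ball of $\R^p$ is $O(\delta\ln p)$-close to an isometry, and this is sharp by examples of Matou\v{s}kov\'a \citep{matouskova}. In our setting we replace $p$ by $m$. Our lower bound adapts the Kalton--Peck map \citep{kp}.

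Two recent structural results are complementary. Boumal, Criscitiello and Rebjock \citep{bcr} show that smooth PL functions are \emph{nonlinear} least squares, whose minimizers may form a curved manifold. Su, Zhang and Zhao \citep{su} study indefinite Hessians with no small eigenvalues, and show that a fixed convex-concave splitting need not exist.

\subsection*{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. $P_E$ is the orthogonal projection onto a subspace $E$. The letters $C,c$ and the symbol $O(\cdot)$ refer to positive absolute constants, which may change between lines. The symbol $\tilde O(\cdot)$ also suppresses logarithms. A function $\phi$ is $\mu$-PL if it has a minimizer and $\|\nabla\phi\|^2\ge2\mu(\phi-\min\phi)$.

\section{Preliminaries}
This section collects the assumptions and the lemmas on which all the results rest. Proofs are in the Appendix.

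\subsection{Assumptions}
\begin{assumption}[Spectral gap]\label{ass:gap}
Each $g(x,\cdot)$ is $C^2$, and there are $0\le\nu<\sigma$ such that, for all $(x,y)$, every eigenvalue of $\nabla^2_{yy}g(x,y)$ has modulus at most $\nu$ (the bulk) or at least $\sigma$ (the outliers).
\end{assumption}
By continuity, the number $r=r(x)$ of outliers does not depend on $y$. Throughout,
\[
\delta=\sqrt{\nu/\sigma},\qquad m=\min\{r,p-r\}.
\]

\begin{assumption}\label{ass:x}
$\|\nabla_yg(x,y)-\nabla_yg(x',y)\|\le L_{gx}\|x-x'\|$ for all $x,x',y$.
\end{assumption}

The assumptions of GALET include Assumption~\ref{ass:gap} with $\nu=0$ and Assumption~\ref{ass:x}. Our structural theorems use no convexity, no upper bound on the Hessian and no Lipschitz Hessian. The next two assumptions are needed only for the algorithms.

\begin{assumption}\label{ass:L}
We have $\nu>0$, and all outliers lie in $[\sigma,L_g]$.
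\end{assumption}

\begin{assumption}\label{ass:bi}
Each $g(x,\cdot)$ is $\mu$-PL with a unique minimizer $y^*(x)$, and $y^*$ is $\kappa$-Lipschitz. The function $F(x)=f(x,y^*(x))$ has an $L_F$-Lipschitz gradient, and $\Phi=F+h$ has a finite infimum $\Phi^*$. An estimator $\hat\nabla f$ satisfies $\|\hat\nabla f(x,y)-\nabla F(x)\|\le\hat L\|y-y^*(x)\|$.
\end{assumption}
Assumption~\ref{ass:bi} is the setting of AdaPAG with its clipped hyper-gradient estimator; see Lemmas 2 and 3 of \citep{huangA}.

\subsection{Useful Lemmas}
Fix $x$ and put $\phi=g(x,\cdot)$. In this subsection Assumption~\ref{ass:gap} holds with $0<\delta\le1/10$. Define
\[
\tau=\frac1{\sqrt{\nu\sigma}},\qquad M_\pm(y)=y\pm\tau\nabla\phi(y),\qquad \cR=M_-\circ M_+^{-1}.
\]
The Cayley transform $\cR$ sends a Hessian eigenvalue $t$ to $(1-\tau t)/(1+\tau t)$. Our choice of $\tau$ puts the bulk near $1$ and the outliers near $-1$, so $\cR$ almost preserves distances. For $a,u\in\R^p$ set
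\[
\cR_a(u)=\cR(a+u)-\cR(a),\qquad \cJ_a(u)=\tfrac12\big(u+\cR_a(u)\big),\qquad \cQ_a(u)=\tfrac12\big(u-\cR_a(u)\big).
\]
If $a=M_+(y_0)$ and $a+u=M_+(y)$, then
\begin{align}\label{eq:dict}
\cJ_a(u)=y-y_0,\qquad \cQ_a(u)=\tau\big(\nabla\phi(y)-\nabla\phi(y_0)\big).
\end{align}

\begin{lemma}\label{lem:iso}
The maps $M_\pm$ are $C^1$ diffeomorphisms of $\R^p$ with $\frac{10}{9}$-Lipschitz inverses. For all $a,u,v\in\R^p$ and real $s\ne0$,
\begin{align}
\big|\|\cR_a(u)\|^2-\|u\|^2\big|&\le5\delta\|u\|^2,\label{eq:iso}\\
\|\cR_a(u)+\cR_a(-u)\|&\le25\delta\|u\|,\label{eq:mid}\\
\|\cR_a(su)-s\cR_a(u)\|&\le25\delta\big(2+\big|\ln|s|\big|\big)\|su\|,\label{eq:hom}\\
|\ip{\cQ_a(u)}{\cJ_a(v)}|+|\ip{\cQ_a(u)}{v}-\ip{u}{\cQ_a(v)}|&\le C\delta(\|u\|^2+\|v\|^2).\label{eq:sym}
\end{align}
\end{lemma}

The next lemma is a version of Kalton's theorem \citep{kalton} for subspaces. We include a short proof.

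\begin{lemma}\label{lem:lin}
For every $a$, every $R>0$ and every subspace $U$ of dimension $n$, there is a linear map $A:U\to\R^p$ such that $\|\cR_a(u)-Au\|\le C\delta\ln(n+2)R$ for all $u\in U$ with $\|u\|\le R$.
\end{lemma}

\begin{lemma}\label{lem:proj}
For every $a$ and every $R>0$, there is a subspace $E$ of dimension $r$ such that
\[
\|\cQ_a(u)-P_Eu\|\le C\delta\ln(m+2)R\qquad\text{for all } u\in\R^p \text{ with } \|u\|\le R.
\]
\end{lemma}

\section{Structure of the Lower-Level Problem}
We treat the exact gap first and then its robust version.

\subsection{Exact Gap}
\begin{theorem}\label{th:exact}
Let Assumptions~\ref{ass:gap} and~\ref{ass:x} hold with $\nu=0$. Then $N=\ker\nabla^2_{yy}g(x,y)$ does not depend on $(x,y)$. With $E=N^\perp$, there is a map $b:\R^d\to N$ such that
\[
g(x,u+v)=g(x,u)+\ip{b(x)}{v}\qquad(u\in E,\ v\in N).
\]
If every $g(x,\cdot)$ has a minimizer, then $b=0$ and $g(x,\cdot)$ is $\sigma$-strongly convex on $E$.
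\end{theorem}

\begin{remark}
In the last case the PL condition is automatic, and Problem~\eqref{eq:1} is exactly
\[
\min_{(x,v)\in\R^d\times N} f\big(x,u^*(x)+v\big)+h(x),\qquad u^*(x)=\arg\min_{u\in E}g(x,u).
\]
Every guarantee for nonconvex strongly-convex bilevel optimization therefore applies, under its own smoothness hypotheses, with upper-level variable $(x,v)$. One Hessian evaluation reveals $N$. This is the precise form of the claim in \citep{huangA}.
\end{remark}

\begin{remark}
Constant rank cannot replace the gap: Sacksteder's function $y_1\cos y_3+y_2\sin y_3$ has a Hessian of rank two with a rotating kernel. Assumption~\ref{ass:x} cannot be dropped either, as $(y_1\cos x+y_2\sin x)^2$ shows.
\end{remark}

\subsection{Approximate Gap}
\begin{theorem}\label{th:stable}
Let Assumption~\ref{ass:gap} hold with $\nu>0$. Fix $(x_0,y_0)$, $D>0$ and $\Gamma\ge0$, let $r=r(x_0)$, and write $\Delta_x(y)=\nabla_yg(x,y)-\nabla_yg(x,y_0)$. There is an orthogonal splitting $\R^p=E\oplus N$ with $\dim E=r$ such that
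\begin{align}
\|P_N\Delta_x(y)\|&\le C\ell\,(\nu D+\delta\Gamma),\label{eq:main1}\\
\|P_E(y-y_0)\|&\le C\ell\,(\delta D+\Gamma/\sigma)\label{eq:main2}
\end{align}
whenever $\|y-y_0\|\le D$ and $\|\Delta_x(y)\|\le\Gamma$, in each of the following cases:
\begin{itemize}
\item[(i)] $x=x_0$ and $\ell=\ln(m+2)$;
\item[(ii)] Assumption~\ref{ass:x} holds, $L_{gx}\|x-x_0\|\le\Gamma$, and $\ell=\ln((m+2)/\delta)$.
\end{itemize}
\end{theorem}

\begin{remark}
If $g(x_0,\cdot)$ is $L_g$-smooth with $L_g\ge\sigma$, take $\Gamma=L_gD$. The gradient may vary by $L_gD$ on the ball, but its $N$-component varies only by $O(\delta\ell)L_gD$. If $y_0$ is a minimizer, take $\Gamma=0$. All minimizers in the ball then lie within $O(\delta\ell)D$ of the affine space $y_0+N$.
\end{remark}

Neither of these two conclusions can be improved.

\begin{theorem}\label{th:sharp}
Let $0<\nu<\sigma$, and let $m$ be an integer with $2\le m\le e^{1/\delta}$. There is a $C^\infty$, $\sigma$-PL function $\phi$ on $\R^{2m}$, minimized at $0$, whose Hessian is Lipschitz and has everywhere $m$ eigenvalues in $[-\nu,\nu]$ and $m$ in $[\sigma,4\sigma]$, with the following property. For some $D_1,D_2>0$ and every $m$-dimensional subspace $E$,
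\[
\max_{\|y\|\le D_1}\|P_{E^\perp}\nabla\phi(y)\|\ge c\,\delta\ln m\cdot\sigma D_1,\qquad
\max_{\|y\|\le D_2,\ y\in\arg\min\phi}\|P_Ey\|\ge c\,\delta\ln m\cdot D_2 .
\]
\end{theorem}

\begin{remark}\label{rem:rot}
Thus the worst-case relative error tends to zero exactly when $\ln m=o(\sqrt{\sigma/\nu})$. The splitting must also depend on the ball. For $m=\lfloor e^{1/\delta}\rfloor$, the top eigenvector of one planar block of our example turns, over the whole plane, by an angle bounded below independently of $\delta$. So Assumption~\ref{ass:gap} does not imply the fixed splittings assumed in \citep{oymak,kelner}.
\end{remark}

\section{Long-Step Bilevel Algorithms}
We now use the gap to speed up the lower level. Under Assumptions~\ref{ass:gap} and~\ref{ass:L}, put
\begin{align}\label{eq:par}
\chi=\frac{L_g}{\sigma},\qquad \Lambda=\ln\frac{eL_g}{\nu},\qquad \lambda=\frac1{2L_g},\qquad n=3\lceil200\chi\Lambda\rceil,\qquad \bar\lambda=\frac{c_*}{\chi\nu\Lambda^2},
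\end{align}
where $c_*>0$ is a sufficiently small absolute constant. Algorithm~\ref{alg:1} takes $n$ short steps and one long step. This schedule is not new. It appears in \citep{oymak,kelner} and, for local convergence along a ravine, in \citep{ddj}. Our contribution is a global analysis from eigenvalues alone.

\begin{algorithm}[ht]
\caption{One Long-Step Cycle}\label{alg:1}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} a function $\phi$, a point $z_0$, and the parameters \eqref{eq:par};
\FOR{$j=0,\ldots,n-1$}
\STATE $z_{j+1}=z_j-\lambda\nabla\phi(z_j)$;
\ENDFOR
\STATE {\bfseries Output:} $z^+=z_n-\bar\lambda\nabla\phi(z_n)$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:2} keeps the upper-level update of AdaPAG and replaces its lower-level update by $k$ cycles. Neither algorithm computes the splitting $E\oplus N$.

\begin{algorithm}[ht]
\caption{AdaPAG with Long Lower-Level Steps}\label{alg:2}
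\begin{algorithmic}[1]
\STATE {\bfseries Input:} $T$, $k$, $\gamma$, $\rho>0$, $x_1\in\operatorname{dom}h$ and $y_0$;
\FOR{$t=1,\ldots,T$}
\STATE Obtain $y_t$ from $y_{t-1}$ by $k$ cycles of Algorithm~\ref{alg:1} on $g(x_t,\cdot)$;
\STATE Set $w_t=\hat\nabla f(x_t,y_t)$ and choose an adaptive matrix $A_t\succeq\rho I_d$;
\STATE $x_{t+1}=\arg\min_x\big\{\ip{w_t}{x}+\frac1{2\gamma}(x-x_t)^TA_t(x-x_t)+h(x)\big\}$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
\subsection{Convergence Analysis of Algorithm~\ref{alg:1}}
The short steps produce a secant along which the gradient barely changes. Inequality~\eqref{eq:hom} extends this secant to the length of the long step at a logarithmic cost. The outcome is the following descent inequality.

\begin{lemma}\label{lem:cycle}
Under Assumptions~\ref{ass:gap} and~\ref{ass:L}, a cycle on $\phi=g(x,\cdot)$ satisfies $\phi(z_n)\le\phi(z_0)$ and
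\[
\phi(z^+)\le\frac{\phi(z_0)+\phi(z_n)}2-\frac{\bar\lambda}2\|\nabla\phi(z_n)\|^2 .
\]
\end{lemma}

\begin{theorem}\label{th:long}
Under Assumptions~\ref{ass:gap} and~\ref{ass:L}, repeat Algorithm~\ref{alg:1} on $\phi=g(x,\cdot)$ from a point where $\phi-\inf\phi\le\Delta<\infty$.
\begin{itemize}
\item[(i)] A point with $\|\nabla\phi\|^2\le\epsilon$ is found within $O(\chi\Lambda+\chi^2\Lambda^3\nu\Delta/\epsilon)$ gradient evaluations.
\item[(ii)] If $\phi$ is $\mu$-PL, each cycle multiplies $\phi-\min\phi$ by at most $1-\min\{\frac12,\mu\bar\lambda\}$. Hence accuracy $\epsilon\le\Delta/2$ in value costs $O\big((\chi\Lambda+\chi^2\Lambda^3\nu/\mu)\ln(\Delta/\epsilon)\big)$ gradient evaluations.
\end{itemize}
\end{theorem}

\begin{remark}
For $\chi=O(1)$, the bulk width $\nu$ replaces the smoothness constant $L_g$ in both classical rates of gradient descent, up to logarithms. For example, every $C^2$ function with Hessian spectrum in $[1,2]\cup[K,2K]$ is minimized with $O(\ln^3K\ln(\Delta/\epsilon))$ gradients, in any dimension. Nesterov's general bound is $O(\sqrt K\ln(\Delta/\epsilon))$.
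\end{remark}

\subsection{Convergence Analysis of Algorithm~\ref{alg:2}}
As in \citep{huangA}, let $\mathcal G(x_t,\nabla F(x_t),\gamma)=(x_t-\bar x_{t+1})/\gamma$, where $\bar x_{t+1}$ is the result of line 5 with $\nabla F(x_t)$ in place of $w_t$.

\begin{theorem}\label{th:bilevel}
Let Assumptions~\ref{ass:gap}, \ref{ass:L} and~\ref{ass:bi} hold. Run Algorithm~\ref{alg:2} with
\[
\gamma=\frac{\rho}{2L_F},\qquad k=\bigg\lceil\frac{\ln\big(L_g/(\mu\theta^2)\big)}{\min\{1/2,\mu\bar\lambda\}}\bigg\rceil,\qquad\text{where }\ \theta=\min\Big\{\frac12,\frac{L_F}{2\kappa\hat L}\Big\}.
\]
Then each iteration uses $\tilde O(\chi+\chi^2\nu/\mu)$ lower-level gradients, and
\[
\frac1T\sum_{t=1}^T\|\mathcal G(x_t,\nabla F(x_t),\gamma)\|^2\le\frac{24\big(L_F(\Phi(x_1)-\Phi^*)+\hat L^2\|y_0-y^*(x_1)\|^2\big)}{\rho^2T}.
\]
\end{theorem}

\begin{remark}
The outer rate is that of proximal gradient descent with exact hyper-gradients. The standard guarantee for an inner loop of short steps would be $\tilde O(L_g/\mu)$ gradients per iteration.
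\end{remark}

\section{Conclusions}
A global gap in the spectrum of the lower-level Hessian constrains the directions in which the function can curve. An exact gap gives a fixed splitting and reduces the bilevel problem to the strongly convex case. An approximate gap gives a splitting on each ball, with sharp error of order $\sqrt{\nu/\sigma}\ln m$, and it permits long gradient steps. All our results assume the gap on the whole space. We do not claim that the extra $\ln(1/\delta)$ in Theorem~\ref{th:stable}(ii), or the powers of $\chi$ and $\Lambda$ in Theorem~\ref{th:long}, are optimal.

\appendix
\section{Appendix}
We begin with the three standard facts that the proofs use.
\begin{itemize}
\item[(F1)] (Hadamard; see \citep{or}.) A $C^1$ map $\R^p\to\R^p$ whose Jacobian is everywhere invertible, with uniformly bounded inverse, is a diffeomorphism onto $\R^p$.
\item[(F2)] (\citep[Theorem 2.1.5]{nesterov}.) If $\psi$ is convex and $L$-smooth, then
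$\psi(y)-\psi(z)-\ip{\nabla\psi(z)}{y-z}\ge\frac1{2L}\|\nabla\psi(y)-\nabla\psi(z)\|^2$.
\item[(F3)] (\citep{karimi}.) A smooth $\mu$-PL function satisfies $\phi(y)-\min\phi\ge\frac\mu2\operatorname{dist}(y,\arg\min\phi)^2$.
\end{itemize}

\subsection{Proofs of the Useful Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
Let $H=\nabla^2\phi(y)$. Each eigenvalue $t$ of $\tau H$ satisfies $|t|\le\delta$ or $|t|\ge1/\delta$, so $|1\pm t|\ge1-\delta\ge\frac9{10}$. The claim on $M_\pm$ follows from (F1).

The Jacobian of $\cR$ is the symmetric matrix $(I-\tau H)(I+\tau H)^{-1}$. Its eigenvalues have modulus in $[1/K,K]$, where $K=\frac{1+\delta}{1-\delta}$. Hence $\cR$ and $\cR^{-1}$ are both $K$-Lipschitz on $\R^p$. Since $1-K^{-2}\le K^2-1\le5\delta$, we get \eqref{eq:iso}. Polarization gives
\begin{align}\label{eq:pol}
|\ip{\cR_a(u)}{\cR_a(v)}-\ip uv|\le\tfrac52\delta\big(\|u\|^2+\|v\|^2+\|u-v\|^2\big).
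\end{align}

Put $z=\cR_a(u)+\cR_a(-u)$. Using \eqref{eq:pol} for $u$ and for $-u$ gives $\ip{z}{\cR_a(v)}\le10\delta(\|u\|^2+\|v\|^2)$. If $z\ne0$, surjectivity provides $v$ with $\cR_a(v)=\|u\|z/\|z\|$. Then $\|v\|^2\le K^2\|u\|^2\le\frac32\|u\|^2$, and \eqref{eq:mid} follows.

For \eqref{eq:hom} we use the classical dyadic argument for Zygmund functions. Put $e(s)=\cR_a(su)-s\cR_a(u)$ and $Z=25\delta\|u\|$. Then $e(0)=e(1)=0$, and \eqref{eq:mid} gives
\[
\|e(s+t)+e(s-t)-2e(s)\|\le Z|t|.
\]
Take $s$ to maximize $\|e\|$ on $[0,1]$, and take $t=\min\{s,1-s\}$. This yields
\begin{align}\label{eq:chord}
\max_{0\le s\le1}\|e(s)\|\le Z/2.
\end{align}
The choice $t=s>0$ yields $\|e(s)/s-e(2s)/(2s)\|\le Z/2$. Given $s\in(0,1]$, double it until it lies in $(\frac12,1]$. We obtain $\|e(s)\|/s\le Z+\frac Z2\log_2(1/s)\le Z(1+|\ln s|)$. For $s>1$ the same bound follows by applying this to the vector $su$ and the factor $1/s$. For $s<0$, one more use of \eqref{eq:mid} proves \eqref{eq:hom}.

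Finally, $\cR_a$ is a gradient field, because its Jacobian is symmetric. Its circulation around the triangle with vertices $0,u,v$ is therefore zero. By \eqref{eq:chord}, the trapezoid rule on a side of length $l$ has error $O(\delta l^2)$. The three trapezoid values sum to $\frac12(\ip{\cR_a(u)}{v}-\ip{u}{\cR_a(v)})$. Thus
\begin{align}\label{eq:circ}
|\ip{\cR_a(u)}{v}-\ip{u}{\cR_a(v)}|\le C\delta(\|u\|^2+\|v\|^2).
\end{align}
Expanding $\cQ_a$ and $\cJ_a$ and using \eqref{eq:pol} and \eqref{eq:circ} gives \eqref{eq:sym}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
We first compare two base points $a$ and $b$. The segments $[a+v,b]$ and $[b+v,a]$ share their midpoint, so \eqref{eq:mid} gives $\|\cR_a(v)-\cR_b(v)\|\le25\delta(\|v\|+\|a-b\|)$. For $u\neq0$, take $v=su$ with $s=1+\|a-b\|/\|u\|$, apply \eqref{eq:hom} at both base points, and divide by $s$. This gives
\begin{align}\label{eq:base}
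\|\cR_a(u)-\cR_b(u)\|\le C\delta\|u\|\Big(1+\ln\Big(1+\frac{\|a-b\|}{\|u\|}\Big)\Big).
\end{align}
The right-hand side increases with $\|u\|$.

Let $\zeta$ be a standard Gaussian vector in $U$, and set $\bar\cR(u)=\mathbb E\,\cR(a+u+R\zeta)$ for $u\in U$. By \eqref{eq:base} with $b=a+R\zeta$ and Jensen's inequality,
\[
\|\bar\cR(u)-\bar\cR(0)-\cR_a(u)\|\le C\delta R\big(1+\ln(1+\sqrt n)\big)\qquad(\|u\|\le R).
\]
For a unit vector $v\in U$, write $\zeta=\xi v+\zeta'$, where $\xi\sim N(0,1)$ is independent of $\zeta'$, and put $b=a+u+R\zeta'$. Differentiate the Gaussian density twice, and use the symmetry of $\xi$ and $\mathbb E(\xi^2-1)=0$:
\[
\partial_v^2\bar\cR(u)=\frac1{2R^2}\,\mathbb E\big[(\xi^2-1)\big(\cR_b(R\xi v)+\cR_b(-R\xi v)\big)\big].
\]
By \eqref{eq:mid}, this has norm at most $C\delta/R$. Let $A$ be the Jacobian of $\bar\cR$ at $0$. Taylor's formula gives $\|\bar\cR(u)-\bar\cR(0)-Au\|\le C\delta R$ for $\|u\|\le R$, which completes the proof.
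\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
The Jacobian of $\cQ_a$ at $0$ is $\tau H(I+\tau H)^{-1}$, where $H$ is the Hessian at $M_+^{-1}(a)$. It is within $\delta/(1-\delta)\le\frac19$ of an orthogonal projection of rank $r$. Replacing $\cR$ by $-\cR$ exchanges $\cQ_a$ with $\cJ_a$, $r$ with $p-r$, and $E$ with $E^\perp$. It preserves \eqref{eq:iso}--\eqref{eq:sym} and Lemma~\ref{lem:lin}. We may therefore assume $r=m$. Put $\omega=\delta\ln(m+2)$ and
\[
\eta(R)=\min_{\dim E=r}\ \max_{\|u\|\le1}\|\cQ_a(Ru)/R-P_Eu\|.
\]
The function $\eta$ is continuous, is at most $3$, and is less than $\frac14$ for small $R$. We may assume that $\omega$ is below a small absolute constant, since otherwise there is nothing to prove. We claim that
\begin{align}\label{eq:boot}
\eta(R)\le\tfrac14\quad\Longrightarrow\quad\eta(R)\le C\omega .
\end{align}
When $C\omega<\frac14$, the claim shows that $\eta$ never equals $\frac14$. By continuity $\eta<\frac14$ everywhere, and the lemma follows from \eqref{eq:boot}.

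To prove the claim, write $Q(u)=\cQ_a(Ru)/R$ and $J(u)=u-Q(u)$. These maps also satisfy \eqref{eq:sym}. Let $E$ attain $\eta(R)\le\frac14$. Lemma~\ref{lem:lin} gives a linear map $A:E\to\R^p$ with $Q(e)=Ae+O(\omega)$ for $e\in E$, $\|e\|\le2$. For unit $e\in E$ we have $\|Ae-e\|\le\frac14+O(\omega)\le\frac12$. So $E'=A(E)$ has dimension $r$, and each unit vector of $E'$ equals $Ae=Q(e)+O(\omega)$ for some $e\in E$ with $\|e\|\le2$. By \eqref{eq:sym},
\begin{align}\label{eq:half1}
P_{E'}J(u)=O(\omega)\qquad(\|u\|\le1).
\end{align}

Next let $w\perp E'$ be a unit vector. For unit $e\in E$, inequality \eqref{eq:sym} gives
\[
\ip{Q(w)}{e}=\ip{w}{Ae}+O(\omega)=O(\omega).
\]
Thus $P_EQ(w)=O(\omega)$. Choose a unit vector $v$ with $\ip{Q(w)}{v}=\|Q(w)\|$, and decompose it as $v=P_Ev+(Q(v)-P_Ev)+J(v)$. The three terms contribute at most $O(\omega)$, $\frac14\|Q(w)\|$ and $O(\omega)$ to the inner product. Hence $Q(w)=O(\omega)$. By \eqref{eq:sym} again, $\ip{Q(u)}{w}=O(\omega)$ for $\|u\|\le1$. Since $w$ was arbitrary, $(I-P_{E'})Q(u)=O(\omega)$. Together with \eqref{eq:half1},
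\[
Q(u)-P_{E'}u=(I-P_{E'})Q(u)-P_{E'}J(u)=O(\omega),
\]
which proves \eqref{eq:boot}.
\end{proof}

\subsection{Proofs of the Structural Theorems}

\begin{proof}[Proof of Theorem~\ref{th:stable}]
If $\delta>\frac1{10}$, any splitting works, because the left-hand sides are at most $\Gamma$ and $D$. Let $\delta\le\frac1{10}$ and $R=D+\tau\Gamma$. Denote by $\cJ^x,\cQ^x$ the maps in \eqref{eq:dict} for $\phi=g(x,\cdot)$ and the base point $y_0$. Thus $\cJ^x$ is the inverse of $v\mapsto v+\tau\Delta_x(y_0+v)$. Take $E$ from Lemma~\ref{lem:proj} for $\cQ^{x_0}$. In case (i) we then have
\begin{align}\label{eq:Qx}
\|\cQ^x(u)-P_Eu\|\le C\delta\ell R\qquad(\|u\|\le R).
\end{align}

In case (ii), $\tau\|\Delta_x-\Delta_{x_0}\|\le2\tau\Gamma\le2R$ everywhere. Since $\cJ^x$ is $\frac{10}9$-Lipschitz, it follows that $\|\cQ^x-\cQ^{x_0}\|=\|\cJ^x-\cJ^{x_0}\|\le3R$ everywhere. Evaluate this at $u/\delta$, and apply \eqref{eq:hom} with $s=\delta$ to both maps. For $\|u\|\le R$ we get
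\[
\|\cQ^x(u)-\cQ^{x_0}(u)\|\le3\delta R+25\delta\big(2+\ln(1/\delta)\big)R .
\]
So \eqref{eq:Qx} holds in case (ii) as well.

For $y$ as in the theorem, $u=y-y_0+\tau\Delta_x(y)$ has norm at most $R$. By \eqref{eq:dict},
\[
\cQ^x(u)-P_Eu=\tau P_N\Delta_x(y)-P_E(y-y_0).
\]
The two terms on the right are orthogonal, so each has norm at most $C\delta\ell(D+\tau\Gamma)$. The identities $\delta/\tau=\nu$ and $\delta\tau=1/\sigma$ turn these bounds into \eqref{eq:main1} and \eqref{eq:main2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Choose $x_0$ to minimize $r(x_0)$, and fix any $y_0$. For each integer $j\ge2$, Assumption~\ref{ass:gap} also holds with $\nu=\sigma j^{-4}$ and the same outliers. Apply Theorem~\ref{th:stable}(ii) with $D=\Gamma=j$ to obtain a subspace $N_j$. Every fixed $(x,y)$ is covered for large $j$, and
\[
\|P_{N_j}\Delta_x(y)\|\le C\ln\big((m+2)j^2\big)(\sigma j^{-3}+j^{-1})\to0 .
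\]
A subsequence of $P_{N_j}$ converges to a projection $P_N$ of rank $p-r(x_0)$, and $P_N\Delta_x(y)=0$ for all $(x,y)$. So $b(x)=P_N\nabla_yg(x,y)$ does not depend on $y$, which gives the stated decomposition. Differentiating in $y$ shows $N\subseteq\ker\nabla^2_{yy}g(x,y)$. This kernel has dimension $p-r(x)\le\dim N$, so equality holds.

If $g(x,\cdot)$ has a minimizer, then $b(x)=0$, and at the minimizer the Hessian on $E$ is at least $\sigma I$. Its eigenvalues on $E$ are continuous in $y$ and never enter $(-\sigma,\sigma)$. Hence they are at least $\sigma$ everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
\emph{A planar block.} For a small absolute constant $c_0\in(0,1)$, define
\[
\vartheta(q)=c_0\ln\frac{m(1+q)}{m+q}\quad(q\ge0),\qquad V(\alpha,\beta)=\alpha\,\vartheta(\alpha^2+\beta^2).
\]
Then $0\le\delta\vartheta\le c_0\delta\ln m\le c_0$. Write $q=\alpha^2+\beta^2$. For $t\ge1$ and $j=1,2,3$, the $j$-th derivatives of $\ln(t+q)$ in $(\alpha,\beta)$ are $O((1+q)^{-j/2})$, uniformly in $t$. We can therefore fix $c_0$ so that
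\begin{align}\label{eq:V}
\max\Big\{\delta|V_\alpha|,\ |V_\beta|,\ \sqrt{1+q}\,\|\nabla^2V\|,\ (1+q)\|\nabla^3V\|\Big\}\le\tfrac1{10}.
\end{align}
The equation $b=\beta+V(\delta a,\beta)$ then defines a smooth function $\beta(a,b)$ on $\R^2$, with
\[
\nabla\beta=\frac{(-\delta V_\alpha,\,1)}{1+V_\beta}.
\]
For $\xi\in\R^2$ put $\hat\xi=(\delta\xi_1,\ip{\nabla\beta}{\xi})$. Differentiating the equation twice gives
\begin{align}\label{eq:hess}
\xi^T\nabla^2\big(\tfrac12\beta^2\big)\xi=\ip{\nabla\beta}{\xi}^2-\frac{\beta}{1+V_\beta}\,\hat\xi^T\nabla^2V\,\hat\xi .
\end{align}
By \eqref{eq:V}, the last term has modulus at most $\frac19(\delta^2\xi_1^2+\ip{\nabla\beta}{\xi}^2)$. So the smaller eigenvalue is at least $-\delta^2/9$. Testing with $\xi\perp\nabla\beta$ shows that it is at most $\delta^2/9$. The larger eigenvalue is at most $2$, and testing with $\xi=(0,1)$ shows that it is at least $\frac12$. By \eqref{eq:V}, the matrix in \eqref{eq:hess} has bounded derivatives.

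\emph{The function.} For $(a,b)\in\R^m\times\R^m$, let $\phi(a,b)=\sigma\sum_{i=1}^m\beta(a_i,b_i)^2$. Its Hessian is Lipschitz and has the required spectrum, and $\phi(0)=0$. Since $\|\nabla\beta\|\ge\frac{10}{11}$, we have $\|\nabla\phi\|^2\ge2\sigma\phi$, so $\phi$ is $\sigma$-PL.

\emph{A set far from all subspaces of dimension $m$.} Put $t_1=\delta\vartheta(1)$ and $t_2=\delta\vartheta(m)$. Both lie in $[0,1]$, and
\[
t_2-t_1=c_0\delta\ln\frac{(m+1)^2}{4m}\ge c\,\delta\ln m .
\]
Let $\Sigma$ consist of the vectors $(\xi,t_1\xi)$ with $\xi\in\{\pm m^{-1/2}\}^m$ and the vectors $(e_i,t_2e_i)$, where $e_1,\dots,e_m$ is the standard basis. Let $P$ be an orthogonal projection of rank $m$, and put $s=\max_{v\in\Sigma}\|Pv\|$. Define $X\xi=P(\xi,t_1\xi)$ and $Y\xi=P(\xi,t_2\xi)$. Averaging over signs gives $\|X\|_F^2\le ms^2$, and summing over $i$ gives $\|Y\|_F^2\le ms^2$. Also
\[
P(\cdot,0)=\frac{t_2X-t_1Y}{t_2-t_1},\qquad P(0,\cdot)=\frac{Y-X}{t_2-t_1}.
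\]
Hence $m=\|P\|_F^2\le8ms^2/(t_2-t_1)^2$. In other words,
\begin{align}\label{eq:far}
\max_{v\in\Sigma}\|Pv\|\ge c\,\delta\ln m .
\end{align}

\emph{Conclusion.} The minimizers of $\phi$ are the points with $b_i=\delta a_i\vartheta(\delta^2a_i^2)$ for all $i$. They include $(\sqrt m/\delta)\Sigma$, so \eqref{eq:far} gives the second inequality with $D_2=2\sqrt m/\delta$.

At $a=0$, the $i$-th block of $\nabla\phi$ equals $2\sigma b_i(-\delta\vartheta(b_i^2),1)$. So the gradients on the ball of radius $D_1=\sqrt m$ include the image of $2\sigma\sqrt m\,\Sigma$ under the rotation $(a,b)\mapsto(-b,a)$. Applying \eqref{eq:far} to the rotated projection gives the first inequality.
\end{proof}

For Remark~\ref{rem:rot}, observe that on $\{\beta=0\}$ the top eigenvector in \eqref{eq:hess} is parallel to $(-\delta V_\alpha,1)$. The slope $\delta V_\alpha$ vanishes at the origin and tends to $c_0\delta\ln m$ at infinity. This limit is at least $c_0/2$ when $m=\lfloor e^{1/\delta}\rfloor$.

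\subsection{Convergence Analysis of Algorithm~\ref{alg:1}}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
Write $L=L_g$ and $G_j=\nabla\phi(z_j)$. We take $c_*\le\frac1{100}$, and no constant $C$ below depends on $c_*$. Note that $L\bar\lambda=c_*/(\delta\Lambda)^2$ and $\bar\lambda\le1/\nu$. By $L$-smoothness, the short steps decrease $\phi$, and
\[
\phi(z_0)-\phi(z_n)\ge\frac3{8L}\|G_0\|^2,\qquad \phi(z^+)\le\phi(z_n)-\bar\lambda\|G_n\|^2+\frac L2\bar\lambda^2\|G_n\|^2 .
\]
These prove the lemma if $L\bar\lambda\le1$. They also prove it if $\|G_n\|\le\frac\nu{2L}\|G_0\|$, since the last term is then at most $\|G_0\|^2/(8L)$. So assume
\begin{align}\label{eq:case}
(\delta\Lambda)^2<c_*,\qquad \|G_0\|<\frac{2L}\nu\|G_n\| .
\end{align}
In particular $\delta\le\frac1{10}$, and Lemma~\ref{lem:iso} applies. Let $S=n\lambda$, so that $300\Lambda\le\sigma S\le302\Lambda$. For small $c_*$,
\[
\nu S\le\nu\sigma S^2=(\delta\sigma S)^2\le\tfrac1{100}.
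\]
We have $G_{j+1}=(I-\lambda\bar H_j)G_j$ for an averaged Hessian with $-\nu I\preceq\bar H_j\preceq LI$. Hence $\|G_i\|\le e^{\nu S}\|G_j\|$ for $j\le i\le n$, and so
\begin{align}\label{eq:grow}
\|z_j-z_n\|\le2S\|G_j\|,\qquad \|G_j\|^2\ge(1-2\nu S)\|G_n\|^2 .
\end{align}

\emph{Step 1: a tilted PL inequality.} Define
\[
\psi(y)=\phi(y)-\phi(z_n)-\ip{G_n}{y-z_n},\qquad \tilde\psi(y)=\psi(y)+\frac\nu2\|y-z_n\|^2 .
\]
The function $\tilde\psi$ is convex and $2L$-smooth, with minimum $0$ at $z_n$. Let $a=M_+(z_n)$ and $u=M_+(y)-a$. By \eqref{eq:dict} and \eqref{eq:iso},
\[
\ip{\nabla\phi(y)-G_n}{y-z_n}=\frac{\|u\|^2-\|\cR_a(u)\|^2}{4\tau}\le\frac54\nu\|u\|^2 .
\]
Also $\|y-z_n\|\le\frac{10}9\|u\|$. Convexity therefore gives
\begin{align}\label{eq:tilt}
\psi(y)\le\tilde\psi(y)\le\ip{\nabla\tilde\psi(y)}{y-z_n}\le3\nu\|M_+(y)-a\|^2 .
\end{align}
Put $\psi_j=\psi(z_j)$, $e_j=G_j-G_n$ and $W=\nu S^2\|G_n\|^2$. Using $\nu\tau^2=1/\sigma$ and \eqref{eq:grow},
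\begin{align}\label{eq:up}
\psi_j\le6\nu\|z_j-z_n\|^2+\frac6\sigma\|e_j\|^2\le\frac7\sigma\|e_j\|^2+48W .
\end{align}

\emph{Step 2: the gradient settles.} Apply (F2) to $\tilde\psi$ at $z_j$ and $z_{j+1}$, and use $\ip{G_j-G_{j+1}}{z_j-z_{j+1}}\ge-\nu\|z_j-z_{j+1}\|^2$ and $\lambda\nu\le1$. We obtain
\begin{align}
\psi_j-\psi_{j+1}&\ge\lambda\ip{G_{j+1}-G_n}{G_j}+\frac\lambda2\|G_j-G_{j+1}\|^2-\nu\lambda^2\|G_j\|^2\nonumber\\
&=\frac\lambda2\big(\|e_j\|^2+\|G_{j+1}\|^2-\|G_n\|^2\big)-\nu\lambda^2\|G_j\|^2\nonumber\\
&\ge\frac\lambda4\|e_j\|^2-\frac{3\lambda W}S.\label{eq:down}
\end{align}
The last line uses \eqref{eq:grow}, $\|G_j\|^2\le2\|e_j\|^2+2\|G_n\|^2$ and $\lambda\le S$. Combining \eqref{eq:up} and \eqref{eq:down} with $1/S\le\sigma$ yields
\[
\psi_{j+1}\le\Big(1-\frac{\lambda\sigma}{28}\Big)\psi_j+\frac{\lambda\sigma}{28}\cdot132W .
\]
By \eqref{eq:case}, \eqref{eq:up} and $\|G_n\|^2/\sigma\le(L/\nu)W$, we have $\psi_0\le C(L/\nu)^3W$. Since $e^{-\sigma S/84}\le(\nu/L)^3$, it follows that $\psi_{n/3}\le CW$. Sum \eqref{eq:down} from $n/3$ to $n-1$ and use $\psi_n=0$:
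\begin{align}\label{eq:sum}
\lambda\sum_{i=n/3}^{n-1}\|e_i\|^2\le CW .
\end{align}

\emph{Step 3: a flat secant.} By \eqref{eq:sum}, some $j\in[n/3,2n/3)$ has $\|e_j\|^2\le CW/S$. Put $t=(n-j)\lambda\in[S/3,S]$. By Cauchy--Schwarz and \eqref{eq:sum},
\begin{align}\label{eq:sec}
\|z_j-z_n-tG_n\|=\Big\|\lambda\sum_{i=j}^{n-1}e_i\Big\|\le C\sqrt{SW}\le C\delta\Lambda\,t\|G_n\| .
\end{align}
Moreover $\tau\|e_j\|\le C\sqrt{S/\sigma}\,\|G_n\|\le Ct\|G_n\|$. So $u=M_+(z_j)-a=z_j-z_n+\tau e_j$ satisfies
\[
\|u\|\le Ct\|G_n\|,\qquad \cJ_a(u)=z_j-z_n .
\]

\emph{Step 4: extending the secant.} Let $s=-\bar\lambda/t$ and $y'=M_+^{-1}(a+su)=z_n+\cJ_a(su)$. Both $\bar\lambda$ and $t$ lie in $[1/L,302\Lambda/\nu]$, so $\big|\ln|s|\big|\le C\Lambda$. Inequalities \eqref{eq:hom}, \eqref{eq:sec} and \eqref{eq:tilt} give
\[
\|y'-z^+\|\le C\delta\Lambda\bar\lambda\|G_n\|,\qquad \tilde\psi(y')\le3\nu\|su\|^2\le C\nu\bar\lambda^2\|G_n\|^2 .
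\]
Since $\tilde\psi$ is nonnegative and $2L$-smooth, $\|\nabla\tilde\psi\|^2\le4L\tilde\psi$. Using this and $\nu\le L\delta^2$,
\[
\psi(z^+)\le\tilde\psi(z^+)\le2\tilde\psi(y')+2L\|z^+-y'\|^2\le CL\delta^2\Lambda^2\bar\lambda^2\|G_n\|^2=Cc_*\bar\lambda\|G_n\|^2 .
\]
Choose $c_*$ so that $Cc_*\le\frac12$. Then
\[
\phi(z^+)=\phi(z_n)-\bar\lambda\|G_n\|^2+\psi(z^+)\le\phi(z_n)-\frac{\bar\lambda}2\|G_n\|^2,
\]
and the lemma follows because $\phi(z_n)\le\phi(z_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:long}]
A cycle uses $n+1=O(\chi\Lambda)$ gradients. By Lemma~\ref{lem:cycle}, it decreases $\phi$ by at least $\frac{\bar\lambda}2\|\nabla\phi(z_n)\|^2$. So one of the first $1+\lfloor2\Delta/(\bar\lambda\epsilon)\rfloor$ cycles has $\|\nabla\phi(z_n)\|^2\le\epsilon$. This proves (i).

For (ii), normalize $\min\phi=0$. Lemma~\ref{lem:cycle} and the PL inequality give
\[
\phi(z^+)\le\tfrac12\phi(z_0)+\big(\tfrac12-\mu\bar\lambda\big)\phi(z_n).
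\]
The stated contraction follows from $0\le\phi(z_n)\le\phi(z_0)$.
\end{proof}

\subsection{Convergence Analysis of Algorithm~\ref{alg:2}}

\begin{proof}[Proof of Theorem~\ref{th:bilevel}]
An iteration uses $k(n+1)=\tilde O(\chi+\chi^2\nu/\mu)$ lower-level gradients. Put $d_t=\|y_t-y^*(x_t)\|$ and $s_t=\|x_{t+1}-x_t\|$. Theorem~\ref{th:long}(ii), (F3) and $L_g$-smoothness show that $k$ cycles multiply the distance to the minimizer by at most $\theta$. Hence $d_1\le\|y_0-y^*(x_1)\|$ and $d_{t+1}\le\theta(d_t+\kappa s_t)$. So $d_{t+1}^2\le\frac12d_t^2+2\theta^2\kappa^2s_t^2$, and summation gives
\begin{align}\label{eq:track}
\hat L^2\sum_{t=1}^Td_t^2\le2\hat L^2d_1^2+L_F^2\sum_{t=1}^Ts_t^2 .
\end{align}

Optimality in line 5 and convexity of $h$ give $\ip{w_t}{x_{t+1}-x_t}+h(x_{t+1})-h(x_t)\le-2L_Fs_t^2$. Therefore
\[
\Phi(x_{t+1})-\Phi(x_t)\le-\frac32L_Fs_t^2+\hat Ld_ts_t\le-L_Fs_t^2+\frac{\hat L^2}{2L_F}d_t^2 .
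\]
Let $B=L_F(\Phi(x_1)-\Phi^*)+\hat L^2d_1^2$. Summing and using \eqref{eq:track}, we get $L_F^2\sum_ts_t^2\le2B$ and then $\hat L^2\sum_td_t^2\le4B$.

The objective in line 5 is $(\rho/\gamma)$-strongly convex, so $\|\bar x_{t+1}-x_{t+1}\|\le\frac\gamma\rho\hat Ld_t$. Thus
\[
\rho\,\|\mathcal G(x_t,\nabla F(x_t),\gamma)\|\le2L_Fs_t+\hat Ld_t .
\]
The squares of the right-hand sides sum to at most $8\cdot2B+2\cdot4B=24B$, which is the claimed bound.
\end{proof}

\end{document}
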